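# With Worst-Case Tie-Breaking, Node Counting Is Superpolynomial on Almost All Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Node Counting explores a graph by always moving to a least visited neighbor. The undirected graphs on which it is known to be slow were built for that purpose. We ask how it behaves on a typical tree. For every δ > 0 and all large n, we show that on all but a δ fraction of the labeled trees with n states its complexity, in the worst case over tie-breaking, lies between exp(α₁√n) and exp(α₂√n). The constants α₁, α₂ > 0 depend only on δ. One fixed ordering of the adjacency lists gives the lower bound for all but a δ fraction of the pairs of start and goal states. On all but a δ fraction of the caterpillars, the worst-case complexity is exponential in n.

## 1 Introduction

Node Counting [Thrun, 1992] keeps a visit counter at every state and moves to a neighbor with the smallest counter. It differs from Learning Real-Time A* (LRTA*) [Korf, 1990] only in its update rule, and LRTA* has polynomial complexity. Nevertheless, Szymanski and Koenig [1998] constructed trees on which Node Counting, with suitably broken ties, executes Ω(n^{√n}) actions; see also [Koenig et al., 2001]. This is the largest published lower bound for undirected graphs that we know of. Akash et al. [2016] gave a similar construction, and an upper bound that is exponential in the diameter.

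These examples are caterpillars, that is, paths with leaves attached, and they are finely tuned. The numbers of leaves form an arithmetic progression along the path, and the proofs follow the counters through the entire run. In experiments, by contrast, Node Counting scales much like the polynomial methods [Koenig, 2010]. It is therefore natural to ask whether the slow trees are exceptional. We have not found this question in the literature.

We show that they are the rule. As in the earlier work, we measure complexity in action executions and in the worst case over tie-breaking. On a uniformly random labeled tree, the logarithm of the complexity is of order exactly √n in probability (Theorem 2). A typical tree thus matches the construction of Szymanski and Koenig up to a factor of order log n in the exponent. On a uniformly random caterpillar, the logarithm is of order n in probability (Theorem 3), so a typical caterpillar is asymptotically much worse than the tuned one.

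We cannot follow the counters through a random tree, and the proof does not try to. It has three steps.

1. A fixed pattern of nine states with their leaves, called a gate, recurs along long paths. Gates cut such a path into cells that behave independently, and each gate turns the agent around one extra time.
2. Ties can be broken so that a cell entered from one end behaves exactly as if it had been entered from the other. Doing this for a random half of the cells cancels whatever bias they may have.
3. The extra turns then accumulate. Some gate is crossed a number of times proportional to the length of the path, and its counters grow geometrically with the number of crossings.

Counting crossings edge by edge is a classical method for one-dimensional walks [Kesten et al., 1975]. We use its combinatorial form, in which each site carries a word of instructions [Holmes and Salisbury, 2012]. The duality (3) below is of the kind used by Amir et al. [2016]. Lemma 6 is a quantitative relative of the oscillation theorem of Deroin et al. [2013] for symmetric random homeomorphisms of the line.

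Our notation is as follows. The domain is a tree with n ≥ 2 states, a start state s and a goal state g. Figure 1 gives the method. The value u(v) is the number of departures from v so far.

```
Set u(v) = 0 for all states v, and place the agent at s.
While the current state v is not g:
    select a neighbor w of v with minimal u(w);
    increase u(v) by one;
    move to w.
```
*Figure 1: Node Counting*

Our upper bounds hold for every selection rule. Our lower bounds use only *list rules*: each state has a fixed list of its neighbors, and the first neighbor of minimal value is selected. When no goal is mentioned, the run continues forever.

## 2 Complexity of Node Counting on Random Trees

We begin with a known estimate; compare [Akash et al., 2016].

**Lemma 1** *If v and w are adjacent, then u(v) + 1 ≤ (deg(v) + 1)(u(w) + 1) at all times.*

**Proof:** Each departure from v went to a neighbor whose value was then at most the present value of u(w). No pair of a neighbor and a value occurs twice, because the agent must leave that neighbor before it returns to v. Hence u(v) ≤ deg(v)(u(w) + 1). ∎

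Since u(g) = 0 until the method stops, the number of actions is at most

$$n\cdot\max_P\ \exp\Big(\sum_{v\in P}\deg(v)\Big), \tag{1}$$

where P ranges over the paths of the tree. Lemma 1 also shows that all values tend to infinity in an infinite run. Every edge of the tree is therefore crossed infinitely often in such a run.

**Chains.** A *chain* of length K consists of a path v₁, …, v_K, its *spine*, and disjoint rooted trees, its *bushes*, one rooted at each spine state. It is *attached* in a tree if it is one of the two components obtained by deleting an edge v₀v₁. We treat v₀ as a spine neighbor of v₁, and we always start the agent outside the chain. A chain is an *M-trap* if its states have lists such that, wherever the chain is attached, the agent executes at least M actions between first entering it and first leaving it.

An *exit* of a spine state is a move from it along the spine. It is *forward* (F) if the index increases and *back* (B) otherwise. Its *price* is the value, at that moment, of the state moved to. The prices of the successive exits of a state are nondecreasing, because the minimum value among its neighbors never decreases. For i < K, the first exit of vᵢ is forward and has price 0.

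For a spine edge, let y_k be the value of the state just left, immediately after the k-th crossing of the edge, and let y₀ = 0. Odd crossings are forward and even crossings are back. Between two crossings the agent stays on one side of the edge, so the k-th crossing has price y_{k−1}.

A spine state is a *subroot with m leaves* if its bush consists of the root and m leaves adjacent to it.

**Lemma 2** *Let h be a subroot with m leaves. Suppose that its i-th exit has price y and goes to a neighbor w that is listed after exactly t of the leaves. Then u(h) = my + t + i immediately after this exit.*

**Proof:** Since w is selected, the t leaves listed before it have values at least y + 1, and the other leaves have values at least y. A leaf of the first kind has only been entered at values at most y, and a leaf of the second kind only at values less than y. Hence both bounds are equalities. So h has been left my + t times toward leaves and i times along the spine. ∎

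**Gates and cells.** Let ℓ = 100. A *gate* consists of nine consecutive subroots, named and equipped as in Figure 2. The pattern reads the same in both directions.

```
state     p' -- p -- a -- b -- r -- c -- d -- q -- q'      (forward →)
leaves    ℓ     ℓ    ℓ    ℓ    1    ℓ    ℓ    ℓ    ℓ
```
*Figure 2: A gate*

Consider a chain with disjoint gates Γ₀, …, Γ_J, in this order. The *cell* C_j is the part of the chain from q of Γ_{j−1} to p of Γ_j, including these two states and all the bushes. More generally, a cell is any chain of length at least four that begins and ends with two subroots with ℓ leaves each. Reversing the spine of a cell C gives a cell C̄.

Assign to each C_j one of two types, and give its states the following lists.

- *Type I.* Neighbors off the spine come first. Spine neighbors follow, forward before back.
- *Type II.* Spine neighbors come first, back before forward. Neighbors off the spine follow.

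In both types, the neighbors off the spine appear in a fixed order that depends only on the bush. The parts of the chain before a of Γ₀ and after d of Γ_J receive lists of type I.

For the five middle states of a gate, the table gives the number of leaves listed before each spine neighbor. The type mentioned is that of the adjacent part of the chain.

| state | back neighbor | forward neighbor |
|---|---|---|
| a | ℓ (type I), 0 (type II) | 8 |
| b | ℓ | 1 |
| r | 1 | 1 |
| c | ℓ | 0 |
| d | ℓ | ℓ (type I), 0 (type II) |

The *exit word* of a state is the sequence of the directions of its exits.

**Lemma 3** *In every gate, whatever the cells and their types, the exit words of a, r and d are (FB)^∞, that of b is (FFB)^∞, and that of c is FB(FBB)^∞. After the x-th back exit of d, we have u(d) ≥ ℓ^{2x−1}.*

**Proof:** Each of the eight spine edges of the gate joins two subroots, at least one of which has ℓ leaves. By Lemma 2, its sequence is increasing and satisfies y_{k+2} ≥ ℓy_k.

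Let h be one of the seven states from p to q, and let its i-th exit have price y ≥ 1. Along each of its two spine edges, h has at most 1 + log_ℓ y exits with prices in [1, y]. It has one exit of price 0. Hence i ≤ 3 + 2 log_ℓ y. In particular, i ≤ 3 if y ≤ 9.

On the six edges between p and q, Lemma 2 now gives, for k ≥ 2,

$$m\,y_{k-1}\le y_k\le m\,y_{k-1}\big(1+\eta(y_{k-1})\big),\qquad \eta(y)=\frac{4+2\log_\ell y}{y}, \tag{2}$$

where m is the number of leaves of the state being left. The function η is decreasing for y ≥ 1. So once a term of the sequence is at least ℓ, all further factors 1 + η have a product of at most

$$\exp\Big(2\sum_{j\ge1}(4+2j)\,100^{-j}\Big)<1.13 .$$

The second column of the next table is computed from Lemma 2. In it, i denotes an index that is at most 3. For the entry y₂ = 5 of the edge br, note that the first back exit of r has price 2, while its second forward exit has price at least 3ℓ. The former is therefore the second exit of r.

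| edge | y₁, y₂, … | y_{2j} (j ≥ 1) | y_{2j+1} (j ≥ 1) |
|---|---|---|---|
| pa or dq, type I | ℓ+1 | ℓ^{2j} | ℓ^{2j+1} |
| pa or dq, type II | 1, ℓ+i | ℓ^{2j−1} | ℓ^{2j} |
| ab | 9, 10ℓ+i | 10ℓ^{2j−1} | 10ℓ^{2j} |
| br | 2, 5, 5ℓ+1+i | 5ℓ^{j−1} | 5ℓ^j |
| rc | 2, 3ℓ+i | 3ℓ^j | 3ℓ^j |
| cd | 1, 2ℓ+i | 2ℓ^{2j−1} | 2ℓ^{2j} |

An entry z in the last two columns means that the true value lies in [z, 1.2z]. This follows from (2), since the last value in the second column is at least ℓ and exceeds its nominal value by at most 3 percent, and 1.03 · 1.13 < 1.2.

The forward prices of a state are y₀, y₂, … of its forward edge, and its back prices are y₁, y₃, … of its back edge. Sorting their nominal values gives

- a, type I: F(0), B(ℓ), F(10ℓ), B(ℓ³), F(10ℓ³), B(ℓ⁵), …
- a, type II: F(0), B(1), F(10ℓ), B(ℓ²), F(10ℓ³), B(ℓ⁴), …
- b: F(0), F(5), B(9), F(5ℓ), F(5ℓ²), B(10ℓ²), F(5ℓ³), F(5ℓ⁴), B(10ℓ⁴), …
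- r: F(0), B(2), F(3ℓ), B(5ℓ), F(3ℓ²), B(5ℓ²), …
- c: F(0), B(2), F(2ℓ), B(3ℓ), B(3ℓ²), F(2ℓ³), B(3ℓ³), B(3ℓ⁴), …
- d, type I: F(0), B(1), F(ℓ²), B(2ℓ²), F(ℓ⁴), B(2ℓ⁴), …
- d, type II: F(0), B(1), F(ℓ), B(2ℓ²), F(ℓ³), B(2ℓ⁴), …

Consecutive positive entries differ by a factor of at least 1.5, so the true prices are in the same order. Exits occur in order of price, which proves the claims about the words. The last claim is the bound on y_{2x} for the edge cd. ∎

**A cell in isolation.** Let C be a cell with spine w₁, …, w_k and lists of type I. Add two outer spine states w₀ and w_{k+1}. Set u(w₀) = ℓ + 1 and all other values to 0. Start Node Counting at w₁, with two modifications.

- After the j-th move to w_{k+1}, write F, set u(w_{k+1}) := ℓ(u(w_k) + 1) + 2j, and put the agent back on w_k.
- After the j-th move to w₀, write B, set u(w₀) := ℓ(u(w₁) + 1) + 2j + 1, and put the agent back on w₁.

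Let W(C) be the word written. It depends only on C. In the actual run, the exit word of a cell records the directions of the moves that leave it.

**Lemma 4** *A cell C of type I has exit word W(C). A cell C of type II has the exit word that consists of one F, followed by W(C̄) with F and B interchanged.*

**Proof:** In the actual run, w₀ is the state d of the preceding gate and w_{k+1} is the state a of the following gate. By Lemma 3, the j-th back exit of a is its exit number 2j, and the (j+1)-th forward exit of d is its exit number 2j + 1.

*Type I.* By Lemma 2 with t = ℓ, the agent first arrives at w₁ with u(d) = ℓ + 1. The same lemma shows that, whenever the agent returns to the cell, u(a) or u(d) has the value prescribed above. The two runs therefore agree inside C.

*Type II.* Now t = 0, and the agent arrives with u(d) = 1. It prefers an unvisited spine neighbor to all neighbors off the spine, so it walks straight through the cell and leaves forward. When it returns to w_k, the states w₀, …, w_k have value 1, the state a has value ℓ + 2, and the rest of the cell has value 0.

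Put u′ = u − 1 on w₀, …, w_{k+1}, and u′ = u elsewhere in the cell. At this moment, u′ and the position of the agent form the initial configuration of the isolated run of C̄. We check that they continue to follow that run.

A spine neighbor v is preferred to a neighbor w off the spine exactly when u(v) ≤ u(w). Since values are integers, this is equivalent to u′(v) < u′(w), which is the type I rule for u′. Comparisons between two neighbors of the same kind are unaffected by the shift, and back in C is forward in C̄. So the selections agree.

After the j-th further move to a, the agent returns with u(a) = ℓu(w_k) + 2j + 2, that is,

$$u'(a)=\ell\,(u'(w_k)+1)+2j+1 .$$

After the j-th move to d, it returns with u(d) = ℓu(w₁) + 2j + 1, that is,

$$u'(d)=\ell\,(u'(w_1)+1)+2j .$$

These are the updates for B and F, respectively, in the isolated run of C̄. ∎

Every cell can be placed between two gates and given type I. Hence W(C) begins with F and contains both letters infinitely often. For x ≥ 1, define

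- f_C(x) = the number of F's before the x-th B in W(C),
- f\*_C(x) = 1 + the number of B's before the x-th F in W(C).

For all x, y ≥ 1,

$$f_C(x)\ge y\iff f^*_C(y)\le x, \tag{3}$$

because both sides say that the y-th F precedes the x-th B.

**Lemma 5** *Let X₀ = 1 and, for 1 ≤ j ≤ J,*

$$X_j=\begin{cases}1+f_{C_j}(X_{j-1})&\text{if } C_j \text{ has type I},\\ 1+f^*_{\bar C_j}(X_{j-1})&\text{if } C_j \text{ has type II}.\end{cases}$$

*Then the chain is an ℓ^X-trap, where X = max_j X_j.*

**Proof:** Stop the run just after the first back exit of d in Γ₀. First exits are forward, so the agent has not left the chain since entering it. Every spine edge ahead of the agent has now been crossed equally often in both directions.

Consider a cell or a middle state of a gate that lies ahead of the agent and has made x ≥ 1 back exits. Its last exit was back. So its number of forward exits is the number of F's before the x-th B in its exit word. This is also the number of back exits of the next cell or state.

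By Lemmas 3 and 4, these numbers change as follows along the spine. The states d, a and r preserve them. The cell C_j applies f for C_j if it has type I, and f\* for C̄_j if it has type II. The state b turns x into 2x, and c turns 2x into x + 1. By induction, d of Γ_j has made X_j back exits. By Lemma 3 it has been left at least ℓ^{2X_j−1} ≥ ℓ^{X_j} times. ∎

The next lemma shows that a symmetry condition alone forces such a recursion to reach large values.

**Lemma 6** *Let Φ be a random map from the positive integers to themselves such that*

$$\Pr[\Phi(x)>y]+\Pr[\Phi(y)>x]\ge1\quad\text{for all }x,y\ge 1. \tag{4}$$

*Let X₀ = 1 and X_j = Φ_j(X_{j−1}), where the Φ_j are independent copies of Φ. Then, for all positive integers J and N,*

$$\Pr\big[\max_{j\le J}X_j\le N\big]\le 2N/J .$$

**Proof:** Let τ be the smaller of J and the first index j with X_j > N. For 1 ≤ x ≤ N, let G(x) be the expected number of indices j < τ with X_j = x. Put S = Σ_x G(x) = E[τ] and Q(x,y) = Pr[Φ(x) > y].

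Fix y. The indicator of X_j > y increases by at most 1 between j = 0 and j = τ. Summing its expected increments gives

$$\sum_x G(x)\big(Q(x,y)-\mathbf 1[x>y]\big)\le 1 .$$

Multiply by G(y) and sum over y. By (4), we have Σ_{x,y} G(x)G(y)Q(x,y) ≥ S²/2. Also, Σ_{x>y} G(x)G(y) = (S² − Σ_x G(x)²)/2. With the Cauchy–Schwarz inequality, this yields

$$S\ \ge\ \frac12\sum_x G(x)^2\ \ge\ \frac{S^2}{2N}.$$

Thus E[τ] ≤ 2N. The event in question implies τ = J, so Markov's inequality completes the proof. ∎

The lemmas combine to give our main tool.

**Theorem 1** *Let μ be a probability distribution on finite rooted trees that gives positive probability to the stars with 1 and with 100 leaves, both rooted at the center. For every δ > 0 there is a γ > 0 such that, for all large K, a chain with K independent bushes of distribution μ is an e^{γK}-trap with probability at least 1 − δ.*

**Proof:** Extend the bushes to an infinite independent sequence, and divide it into consecutive groups of nine. Each group is a gate with the same probability ρ > 0. Let Γ₀, Γ₁, … be the groups that are gates, and let J = ⌊ρK/18⌋. For large K, the gates Γ₀, …, Γ_J lie among the first K spine states with probability at least 1 − δ/2.

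Apart from its four fixed end states, a cell consists of a geometric number of independent groups, each conditioned not to be a gate. So the cells are independent copies of a random cell C. Since the gate pattern is symmetric, C̄ has the same distribution as C.

Choose the types by independent fair coins. The maps in Lemma 5 are then independent copies of a map Φ that equals 1 + f_C or 1 + f\*_C, each with probability 1/2. The left side of (4) is

$$\tfrac12\big(\Pr[f_C(x)\ge y]+\Pr[f^*_C(y)\ge x]\big)+\tfrac12\big(\Pr[f_C(y)\ge x]+\Pr[f^*_C(x)\ge y]\big).$$

By (3), each parenthesis is at least 1. Lemma 6 with N = ⌊δJ/4⌋ shows that max_{j≤J} X_j > N with probability at least 1 − δ/2.

Hence, with probability at least 1 − δ over the bushes, some choice of types makes the chain an ℓ^N-trap. Since N grows linearly in K, the theorem follows. ∎

**Theorem 2** *For every 0 < δ < 1 there are α₁, α₂ > 0 such that, for all large n, all but a δ fraction of the labeled trees with n states have the following properties.*

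*(a) For every start, goal and selection rule, Node Counting executes at most exp(α₂√n) actions.*

*(b) There is one list rule under which it executes at least exp(α₁√n) actions for all but δn² of the pairs (s, g).*

*(c) For every start s and every leaf g ≠ s, there is a list rule under which it executes at least exp(α₁√n) actions.*

**Proof:** Let T be a uniformly random labeled tree with n states, and let ε = δ/14.

*Part 1: the upper bound.* The height of T from a fixed root, divided by √n, converges in distribution [Rényi and Szekeres, 1967]. So there is a constant A such that, with probability at least 1 − ε, every path has at most A√n states.

Fix two labels and condition on the path between them. Suppose that it has k ≤ A√n states. The remaining edges form a uniformly random forest rooted at these k states. By Cayley's formula, there are kn^{n−k−1} such forests. Let R be the number of forest edges at the roots. The same formula shows that

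$$\binom{n-k}{j}\,k^j\cdot j\,(n-k)^{n-k-j-1}$$

of the forests have R = j. Hence R − 1 is binomial with parameters n − k − 1 and k/n. Therefore E[e^{R−1}] ≤ e^{2k}, and Pr[R − 1 ≥ 3A√n] ≤ e^{−A√n}.

The degrees along the path sum to 2(k − 1) + R. Take a union bound over the pairs of labels. For large n, with probability at least 1 − 2ε, all paths have at most A√n states and degree sum at most 5A√n. Then (1) gives (a).

*Part 2: three disjoint traps.* Choose states x and o independently and uniformly. If the path from x to o has at least K edges, delete its K-th edge. The component containing x is an attached chain D(x) of length K whose spine ends at x.

For an isomorphism type β of rooted trees, let μ(β) = e^{−|β|}/|Aut β|. This is the distribution of the Galton–Watson tree with Poisson(1) offspring. It satisfies the hypothesis of Theorem 1, and

$$\Pr[\,|\beta|=m\,]=e^{-m}m^{m-1}/m!\ \le\ m^{-3/2}. \tag{5}$$

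Fix β₁, …, β_K of total size m < n. There are nⁿ triples (T, x, o). To obtain one in which D(x) has these bushes, we label the bushes, choose a tree on the other n − m labels, and choose in that tree the point of attachment and o. So the probability of these bushes is

$$\frac{n!}{(n-m)!\,\prod_i|\mathrm{Aut}\,\beta_i|}\cdot\frac{(n-m)^{n-m}}{n^n}=\frac{\sigma(n)}{\sigma(n-m)}\prod_i\mu(\beta_i)\ \ge\ \prod_i\mu(\beta_i). \tag{6}$$

Here σ(k) = k! e^k/k^k, which is increasing because (1 + 1/k)^k < e.

Put M = ⌈εn⌉ and K = ⌊ε√M/4⌋. By (5), E[min(|β|, M)] ≤ 4√M. So K independent bushes have total size at least M with probability at most 4K/√M ≤ ε. Apply Theorem 1 with ε in place of δ, and sum (6) over the traps of total size less than M. With probability at least 1 − 2ε, the chain D(x) exists, is an e^{γK}-trap, and has fewer than εn states.

Now take three independent states x₁, x₂, x₃ and the same o. For i ≠ j, the probability that D(xᵢ) has fewer than εn states and contains x_j is at most ε. So, with probability at least 1 − 12ε, all three chains are such traps and none contains another x_j. When T is rooted at o, each of them consists of a state and all its descendants. Two such sets are nested or disjoint, so the three traps are disjoint.

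*Part 3: the lower bounds.* The events of Parts 1 and 2 hold together with probability at least 1 − δ. Choose α₁ with γK ≥ α₁√n for large n.

Given one of the traps D, use its lists inside D, and let every other state list first its neighbor in the direction of D. From any start outside D, the agent walks directly into D, because the next state on the way is always unvisited. It then executes at least exp(α₁√n) actions, unless g lies in D or on that path.

At most 2εn² + An^{3/2} ≤ δn² pairs are excluded, which proves (b). For (c), choose a trap that contains neither s nor g. The leaf g cannot lie on the path from s to this trap. ∎

**Theorem 3** *For every 0 < δ < 1 there is an α > 0 such that, for all large n, all but a δ fraction of the unlabeled caterpillars with n states have the following property. For all but δn² of the pairs (s, g), some list rule makes Node Counting execute at least e^{αn} actions. No selection rule makes it execute more than e^{3n} actions.*

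**Proof:** The upper bound follows from (1).

A composition k₁ + k₂ + … of n describes the caterpillar whose i-th spine state has kᵢ − 1 leaves. Every caterpillar arises from at least one and at most eight compositions. Indeed, the spine contains all non-leaves, may be extended by a leaf at either end, and has two directions.

In a uniformly random composition, given first parts k₁, …, k_K with sum less than n occur with probability ∏ 2^{−kᵢ}. This is their probability for independent geometric parts of mean 2. Let ε = δ/32 and K = ⌊εn/4⌋. By Theorem 1 and the law of large numbers, the first K parts form an e^{γK}-trap with fewer than εn states, with probability at least 1 − 2ε. The same holds for the last K parts. Hence all but a fraction 8 · 4ε = δ of the caterpillars have such a trap at each end.

Suppose that s and g are distinct, nonadjacent and outside both traps. This excludes at most 4εn² + 3n ≤ δn² pairs. The paths from s to the two traps share only s and possibly one neighbor of s, so one of them avoids g. Direct the agent along that path as in the proof of Theorem 2. ∎

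## 3 Conclusion

The superpolynomial behavior of Node Counting does not need a tuned domain. With worst-case tie-breaking, it occurs on almost all trees, for most start and goal states, and with fixed adjacency lists. The logarithm of the complexity is of order √n for a typical labeled tree and of order n for a typical caterpillar.

The argument extends beyond trees. Lemmas 1 to 5 use the tree structure only through the shape of the gates and the fact that spine edges are bridges. Theorem 1 therefore also holds when the bushes are arbitrary finite connected rooted graphs.

Two limitations remain. Gates are very rare, so our constants are tiny and the bounds say nothing about domains of the sizes used in experiments. Also, the lists are chosen with knowledge of the tree. We do not know whether Node Counting is superpolynomial on almost all trees when ties are broken at random, since the reversal in Lemma 4 requires control of the ties.

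## References

[Akash et al., 2016] A. K. Akash, S. P. Fekete, S. K. Lee, A. López-Ortiz, D. Maftuleac, and J. McLurkin. Lower bounds for graph exploration using local policies. arXiv:1603.05944.

[Amir et al., 2016] G. Amir, N. Berger, and T. Orenshtein. Zero-one law for directional transience of one dimensional excited random walks. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 52. arXiv:1304.7287.

[Deroin et al., 2013] B. Deroin, V. Kleptsyn, A. Navas, and K. Parwani. Symmetric random walks on Homeo⁺(R). *Annals of Probability*, 41:2066–2089.

[Holmes and Salisbury, 2012] M. Holmes and T. S. Salisbury. A combinatorial result with applications to self-interacting random walks. *Journal of Combinatorial Theory, Series A*, 119:460–475.

[Kesten et al., 1975] H. Kesten, M. V. Kozlov, and F. Spitzer. A limit law for random walk in a random environment. *Compositio Mathematica*, 30:145–168.

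[Koenig, 2010] S. Koenig. Open problem: Analyzing ant robot coverage. In *Proceedings of the Conference on Learning Theory*.

[Koenig et al., 2001] S. Koenig, B. Szymanski, and Y. Liu. Efficient and inefficient ant coverage methods. *Annals of Mathematics and Artificial Intelligence*, 31:41–76.

[Korf, 1990] R. E. Korf. Real-time heuristic search. *Artificial Intelligence*, 42:189–211.

[Rényi and Szekeres, 1967] A. Rényi and G. Szekeres. On the height of trees. *Journal of the Australian Mathematical Society*, 7:497–507.

[Szymanski and Koenig, 1998] B. Szymanski and S. Koenig. The complexity of Node Counting on undirected graphs. Technical report, Rensselaer Polytechnic Institute.

[Thrun, 1992] S. Thrun. The role of exploration in learning control. In *Handbook of Intelligent Control*. Van Nostrand Reinhold.
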